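\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=0pt,parsep=2pt,topsep=2pt}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\R{\mathbb{R}}
\def\I{\mathcal{I}}\def\J{\mathcal{J}}\def\F{\mathcal{F}}\def\G{\mathcal{G}}
\def\S{\mathcal{S}}\def\A{\mathcal{A}}\def\M{\mathcal{M}}
\def\1{\mathbf{1}}\def\ta{\tilde\alpha}

\begin{document}
\title{Average-reward RVI Q-learning in semi-Markov decision processes with instantaneous transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
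\maketitle
\vspace*{-1cm}

\noindent{\bf Abstract:}
The RVI Q-learning algorithm of Yu, Wan, and Sutton for semi-Markov decision processes divides each temporal difference by an estimated holding time, kept above a floor $\eta_n\to0$. Their theory assumes positive expected holding times, so the floor is eventually inactive. We determine what the algorithm computes when some transitions take no time. For harmonic stepsizes and $\eta_n\propto n^{-b}$, there are three sharp exponents. If every zero-time loop is costly, the asynchronous iterates converge almost surely to a solution of the optimality equation for $b<1/2$. If some zero-time loop has zero mean reward, they converge for $b<1/3$, but the estimated reward rate tends to $\max\{r^*,0\}$, where $r^*$ is the optimal rate. When $r^*>0$, greedy policies are eventually optimal for $b<1/4$. For $1/3<b<1/2$ and synchronous sampling, an explicit finite condition on the model separates almost sure convergence from almost sure unboundedness. Finally, subtracting a vanishing toll from the rewards makes the algorithm solve every finite weakly communicating model with square-integrable data and finite $r^*$, with no model knowledge.

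\section{Introduction}

In a semi-Markov decision process (SMDP), each action yields a reward and takes a random time. The average-reward criterion asks for the largest long-run reward per unit time. Many models also contain transitions that take no time. Examples are orders and replacements in impulse control, mode changes in switching problems, the probabilistic transitions of Markov automata \cite{BWH17}, and the reflection steps in Markov chain approximations of controlled diffusions \cite{KuD01}. This paper studies model-free learning by relative value iteration (RVI) in such models.

RVI Q-learning was introduced for Markov decision processes (MDPs) by Abounadi, Bertsekas, and Borkar \cite{ABB01} and carried over to SMDPs in \cite{WNS21,WYS24}. Our starting point is the general algorithm of Yu, Wan, and Sutton \cite{YWS25}. Following Schweitzer \cite{Sch71}, it scales each update by the reciprocal of a holding time. That time is estimated from data, and a floor $\eta_n\to0$ keeps the estimate away from zero. Using the stochastic approximation theory of \cite{YWS25a}, these authors prove almost sure (a.s.)\ convergence to a set of solutions of the average-reward optimality equation (AOE). They obtain convergence to a single solution when a stepsize parameter exceeds a threshold involving $1/t_{\min}$, where $t_{\min}>0$ is the smallest expected holding time. The rate at which the floor vanishes plays no role in these results.

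Because of the floor, however, the algorithm is also well defined when $t_{\min}=0$. \emph{What does it compute then?} The existing analysis does not say, since its mean field is undefined and its stepsize threshold is infinite. With basic stepsizes $\alpha_n$, the instantaneous components move on a faster timescale $\alpha_n/\eta_n$, on which the equilibrium need not be unique. The obvious reductions are unsatisfactory too. A constant floor changes the problem, and merging runs of instantaneous actions can create exponentially many actions (cf.\ \cite{BWH17}).

We know of no earlier treatment of this question. Recent work gives finite-time bounds for MDPs \cite{KCSB26} and for options \cite{SDJB26}, and handles multichain problems \cite{YuH26}, always with positive durations. The value iteration method of \cite{BWH17} allows instantaneous transitions but needs the model.

The answer depends on the \emph{free loops} of the model, that is, on the ways of cycling forever in zero time with zero mean reward. For $\alpha_n\propto 1/n$ and $\eta_n\propto n^{-b}$, our contributions are as follows.
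\begin{itemize}
\item[(i)] Without free loops, the unmodified asynchronous algorithm converges to a single AOE solution and finds optimal policies when $b<1/2$ (Thm.~\ref{thm-1}).
\item[(ii)] With free loops, it converges when $b<1/3$, but it learns the rate $r^*\vee0$ in place of the optimal rate $r^*$. If $r^*>0$ and $b<1/4$, its greedy policies are eventually optimal (Thm.~\ref{thm-2}). None of the exponents $1/2$, $1/3$, $1/4$ can be increased (Prop.~\ref{prp-sharp}).
\item[(iii)] For synchronous sampling and $1/3<b<1/2$, we identify exactly the models on which the algorithm converges. On all others it is a.s.\ unbounded (Thm.~\ref{thm-3}).
\item[(iv)] A vanishing toll removes every failure caused by free loops, for all $b<1/2$ (Thm.~\ref{thm-4}).
\end{itemize}

Several ingredients come from earlier work. Comparison with an iteration that uses a fixed reward rate is due to \cite{ABB01}. Monotone comparison after subtracting the noise follows Tsitsiklis \cite{Tsi94}. Pathwise nonexpansiveness is used for stability in \cite{ABB02,YuB13}, and upper and lower limits are used for monotone schemes in \cite{BaS91}. Bravo and Cominetti \cite{BrC24} showed by averaging the noise that stochastic nonexpansive iterations converge for stepsizes $n^{-a}$ with $2/3<a\le1$, and we use their averaging when $b<1/3$. The instability for $b>1/3$ is a form of maximization bias \cite{vH10}, whose square-root dependence on the stepsize at tied actions was established for discounted problems in \cite{ZHCX24}. Perturbing costs to remove zero-cost cycles is a known device for shortest path problems \cite{BeY13}.

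Section~\ref{sec-2} collects auxiliary results. Section~\ref{sec-3} presents the model, the algorithm, and the main results, which are proved in Sec.~\ref{sec-4}. Section~\ref{sec-5} notes what remains open.

\smallskip
\noindent{\bf Notation:} We write $\|\cdot\|$ for the maximum norm, $\vee$ and $\wedge$ for maximum and minimum, and $x^+=x\vee0$. Products and inequalities of vectors are componentwise, except for the inner product $\mu\cdot x$. A scalar added to a vector is added to every component. The indicator of a set $E$ is $\1_E$, and $\1$ is the all-ones vector. The symbol $\sigma_n$ denotes a nonnegative summable sequence that may change from line to line.

\section{Auxiliary Results}\label{sec-2}

We use the following standard facts about scalar recursions. Parts (i)--(iii) have symmetric versions for lower bounds.

\begin{lemma}\label{lem-rec}
Let $\lambda_n\ge0$, $\lambda_n\to0$, and $\sum_n\lambda_n=\infty$. Suppose the recursions below hold for all large $n$.
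\begin{itemize}
\item[\rm(i)] If $x_{n+1}\le(1-\lambda_n)x_n+\lambda_ny_n+\sigma_n$, then $\limsup x_n\le\limsup y_n$.
\item[\rm(ii)] If $x_{n+1}\le x_n^+-\lambda_n+\sigma_n$, then $\limsup x_n\le0$. If also $\sigma_n\equiv0$, then $x_n\le0$ eventually.
\item[\rm(iii)] If $x_{n+1}\le x_n-\lambda_n(\phi(x_n)+o(1))$ with $\phi$ Lipschitz and nondecreasing, then $\limsup x_n\le x$ whenever $\phi(x)>0$.
\item[\rm(iv)] If $n\lambda_n\to\infty$, $\beta>0$, and $0\le x_{n+1}\le(1-\lambda_n)x_n+\lambda_nO(n^{-\beta})$, then $x_n=O(n^{-\beta})$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $y>\limsup y_n$, iterate $(x_{n+1}-y)^+\le(1-\lambda_n)(x_n-y)^++\sigma_n$. (ii) We have $x_n\le0$ infinitely often, since otherwise $x_n\to-\infty$. Also $x_{n+1}^+\le x_n^++\sigma_n$. (iii) For large $n$ the map $z\mapsto z-\lambda_n\phi(z)$ is nondecreasing, so $x_{n+1}-x\le(x_n-x)^+-\lambda_n\phi(x)/2$. Apply (ii). (iv) Apply (i) to $n^\beta x_n$, with $\lambda_n/2$ in place of $\lambda_n$.
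\end{proof}

\begin{lemma}\label{lem-tail}
Let $\{M_n\}$ be adapted, with $\E[M_{n+1}\mid\F_n]=0$ and $\E[M_{n+1}^2\mid\F_n]=O(n^{2b-2})$ a.s. Then $\sum_{k\ge n}M_{k+1}=o(n^{-\beta})$ a.s.\ for $0<\beta<\frac12-b$.
\end{lemma}
\begin{proof}
The series $\sum_kk^\beta M_{k+1}$ has summable conditional variances, so it converges a.s. Now sum by parts.
\end{proof}

\begin{theorem}[from \cite{BeT91}]\label{thm-ssp}
Consider a finite total-reward MDP with a terminal state. Suppose some deterministic stationary policy terminates a.s.\ from every state, and each one that does not has total reward $-\infty$ from some state. Then Bellman's equation has a unique solution. It is the componentwise maximum of the value vectors of the terminating deterministic stationary policies.
\end{theorem}

\section{RVI Q-Learning with Instantaneous Transitions}\label{sec-3}

We describe the model (Sec.~\ref{sec-3.1}) and the algorithm (Sec.~\ref{sec-3.2}), and then state the results (Sec.~\ref{sec-3.3}).

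\subsection{Weakly Communicating SMDPs with Zero Holding Times}\label{sec-3.1}

Let $\S$ and $\A$ be finite state and action spaces, and let $\I=\S\times\A$. A pair $i\in\I$ produces a next state $S$, a holding time $\tau\ge0$, and a reward $R$, with joint law $\PP_i$. Put $r(i)=\E_i[R]$ and $t(i)=\E_i[\tau]$. The pairs in $\I_0=\{i:t(i)=0\}$ are \emph{instantaneous}, and those in $\I_+=\I\setminus\I_0$ are \emph{timed}.

For $v\in\R^\S$, let $(Pv)(i)=\E_i[v(S)]$. We also regard $v$ as a function on pairs, $v(s,a)=v(s)$. For $q\in\R^\I$, let $\hat q(s)=\max_aq(s,a)$. The AOE with rate $\rho$ is
\begin{equation}\label{eq-aoe}
q=r-\rho t+P\hat q .
\end{equation}

Policies are stationary and may be randomized. A policy $\pi$ induces a transition matrix $P_\pi$ on $\I$, and its recurrent classes are understood as sets of pairs. It is \emph{greedy} for $q$ if it uses only actions that maximize $q(s,\cdot)$. Let $\M$ be the polytope of probability vectors $\mu$ on $\I$ with $\mu\cdot(Pv-v)=0$ for all $v\in\R^\S$. These are the stationary distributions of policies: $\mu$ is stationary for any $\pi$ with $\pi(a\,|\,s)\propto\mu(s,a)$ at the states that $\mu$ charges.

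\begin{definition}
A \emph{loop} is an element $\mu\in\M$ supported on $\I_0$. It is \emph{free} if $\mu\cdot r=0$. The union of the supports of the free loops is denoted by $\J$.
\end{definition}

\begin{assumption}[Conditions on the model]\label{cond-model}\hfill
\begin{itemize}
\item[\rm(i)] $\E_i[\tau^2]$ and $\E_i[R^2]$ are finite for all $i\in\I$.
\item[\rm(ii)] The SMDP is weakly communicating: it has a closed class of mutually reachable states, and all other states are transient under every policy. Some state of that class has a timed action.
\item[\rm(iii)] Every loop satisfies $\mu\cdot r\le0$.
\end{itemize}
\end{assumption}

Call a policy \emph{proper} if none of its recurrent classes lies in $\I_0$, so that time does not stop. A recurrent class with stationary distribution $\mu$ then earns the rate $\mu\cdot r/\mu\cdot t$. Accordingly, define
$$r^*=\sup\{\mu\cdot r/\mu\cdot t:\ \mu\in\M,\ \mu\cdot t>0\},$$
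and call a policy \emph{optimal} if it is proper and each of its recurrent classes earns $r^*$. Condition (iii) is necessary for $r^*<\infty$, since one can mix a profitable loop with an arbitrarily small amount of timed activity.

A convex combination of free loops is free, so some free loop has support $\J$ when $\J\neq\varnothing$. Hence the decision-maker can stay in $\J$ by choosing uniformly among the actions $a$ with $(s,a)\in\J$. Let $\Pi$ be the resulting transition matrix on $\J$. All pairs of $\J$ are recurrent for $\Pi$, and pairs with the same state belong to the same class.

\begin{lemma}\label{lem-struc}
Under Assum.~\ref{cond-model}:
\begin{itemize}
\item[\rm(i)] $r^*$ is finite, $\mu\cdot(r-r^*t)\le0$ on $\M$, and some optimal policy has a single recurrent class.
\item[\rm(ii)] If $q$ solves \eqref{eq-aoe}, then $\mu\cdot(r-\rho t)=0$ for every stationary distribution $\mu$ of a greedy policy, and every proper greedy policy is optimal.
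\item[\rm(iii)] For each $\rho\ge r^*$ there is $v^0\in\R^\S$ with $r-\rho t+Pv^0\le v^0$ on $\I$. There are $v^1\in\R^\S$ and $\delta>0$ with $r+Pv^1\le v^1-2\delta\1_{\I\setminus\J}$ on $\I_0$.
\item[\rm(iv)] If $v\in\R^\S$ satisfies $r+Pv\le v$ on $\J$, then equality holds on $\J$. Two such vectors differ by a constant on each class of $\Pi$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\bar\mu$ have the largest ratio $\bar r$ among the vertices of $\M$ with $\mu\cdot t>0$. By Assum.~\ref{cond-model}(iii), all vertices satisfy $\mu\cdot(r-\bar rt)\le0$, so $\bar r=r^*$. Take the policy defined by $\bar\mu$, and randomize uniformly at the states that $\bar\mu$ does not charge. The support of the vertex $\bar\mu$ is a single recurrent class. By weak communication it is reachable from everywhere.

(ii) For $\mu\in\M$ we have $\mu\cdot(r-\rho t)=\mu\cdot(q-\hat q)\le0$, with equality if $\mu$ is supported on greedy pairs.

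(iii) By Farkas' lemma, the system $u+Pv\le v$ on a set of pairs is solvable if and only if $\mu\cdot u\le0$ for all $\mu\in\M$ supported on that set. This gives $v^0$. It gives $v^1$ for small $\delta$, because each vertex of the polytope of loops either is supported on $\J$ or has $\mu\cdot r<0$.

(iv) Integrate the inequality against a free loop with support $\J$. The difference of two solutions is fixed by $\Pi$.
\end{proof}

By Lem.~\ref{lem-struc}(iv), for $i=(s,a)\in\J$ the random variable
\begin{equation}\label{eq-xi0}
\xi^\circ(i)=R+v^0(S)-v^0(s)
\end{equation}
has mean zero under $\PP_i$ and does not depend on the choice of $v^0$.

\begin{definition}\label{def-tame}
A pair $j\in\J$ is \emph{noisy} if $\xi^\circ(j)$ has positive variance. The free loops are \emph{tame} if
$$\Pi^k(i,j)=\Pi^k(i',j)$$
for every noisy $j$, every $k\ge0$, and all $i,i'\in\J$ with the same state.
\end{definition}

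Tameness says that the choice of action within the free loops does not affect the chance of using a given noisy pair at any given step. By the Cayley--Hamilton theorem it suffices to check $k<|\J|$. It holds if no pair is noisy, or if no state has two actions in $\J$. It fails if some state has two actions in $\J$ and one of them is noisy.

\subsection{The Algorithm}\label{sec-3.2}

At iteration $n$, a set $Y_n\subset\I$ is selected. Let $\F_n$ contain the history up to and including this selection, and let $\nu(n,i)$ be the number of $k<n$ with $i\in Y_k$. For each $i$, a triple $(S^i_{n+1},\tau^i_{n+1},R^i_{n+1})$ has conditional law $\PP_i$ given $\F_n$. It is used only if $i\in Y_n$. Starting from a given $Q_0$, the components outside $Y_n$ stay fixed, and for $i\in Y_n$,
\begin{equation}\label{eq-alg}
Q_{n+1}(i)=Q_n(i)+\alpha_{\nu(n,i)}\left(\frac{R^i_{n+1}-\kappa_n+\hat Q_n(S^i_{n+1})-Q_n(i)}{T_n(i)\vee\eta_n}-f(Q_n)\right).
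\end{equation}
Here $T_n(i)$ is the mean of the holding times observed at $i$ so far, taken to be $0$ before the first observation. With $\kappa_n\equiv0$, this is the algorithm of \cite{YWS25} with sample-mean estimates. \emph{We take $\kappa_n\equiv0$ except in Thm.~\ref{thm-4}.}

\begin{assumption}[Algorithmic requirements]\label{cond-alg}\hfill
\begin{itemize}
\item[\rm(i)] $f$ is Lipschitz with constant $L_f$, and for each $x\in\R^\I$ the map $z\mapsto f(x+z)$ is an increasing bijection of $\R$.
\item[\rm(ii)] $\alpha_n=1/(An)$ and $\eta_n=\bar\eta\,n^{-b}$ for some $A,\bar\eta,b>0$, with $n$ read as $1$ when $n=0$.
\item[\rm(iii)] For some constant $\gamma>b$, a.s.\ $\nu(n,i)/n=\varphi_i+O(n^{-\gamma})$ for all $i$, where $\varphi_i>0$ may be random.
\end{itemize}
\end{assumption}

Part (i) is the SISTr condition of \cite[Assum.~3.3(i)]{YWS25}, and part (iii) is \cite[Assum.~2.6]{YWS25} with $\gamma>b$. For $b<1/2$, part (iii) holds whenever the updated pairs follow an irreducible Markov chain on $\I$. We say that sampling is \emph{synchronous} if $Y_n\equiv\I$ and all the triples are independent. Part (iii) then holds for every $b$.

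\subsection{Convergence Results}\label{sec-3.3}

Assumptions~\ref{cond-model} and~\ref{cond-alg} are in force throughout. The first theorem covers, for example, impulse control with positive intervention costs.

\begin{theorem}\label{thm-1}
Suppose there are no free loops and $b<1/2$. Then a.s.\ $Q_n$ converges to a solution $Q_\infty$ of \eqref{eq-aoe} with $\rho=f(Q_\infty)=r^*$, and for all large $n$ every policy greedy for $Q_n$ is optimal.
\end{theorem}

Even when $\I_0=\varnothing$, this removes two hypotheses from the corresponding case of \cite[Thm.~3.2]{YWS25}. They are the bound $(\gamma\wedge\frac12)A>2/t_{\min}+L_f$ and the conditions on a scaling limit of $f$.

\begin{theorem}\label{thm-2}
Suppose there is a free loop, $b<1/2$, and at least one of the following holds:
\begin{itemize}
\item[\rm(a)] $b<1/3$;
\item[\rm(b)] no pair of $\J$ is noisy;
\item[\rm(c)] the free loops are tame and sampling is synchronous.
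\end{itemize}
Then a.s.\ $Q_n$ converges to a solution $Q_\infty$ of \eqref{eq-aoe} with $\rho=f(Q_\infty)=r^*\vee0$. Moreover, a.s.:
\begin{itemize}
\item[\rm(i)] If $r^*>0$, the policy that randomizes uniformly over the greedy actions of $Q_\infty$ is optimal. If also $b<1/4$, then for all large $n$ every policy greedy for $Q_n$ is optimal.
\item[\rm(ii)] If $r^*<0$, then for all large $n$ every recurrent class of every policy greedy for $Q_n$ lies in $\I_0$.
\end{itemize}
\end{theorem}

The next theorem is a converse to case (c). Together they decide convergence on every model with free loops when sampling is synchronous and $1/3<b<1/2$.

\begin{theorem}\label{thm-3}
Suppose the free loops are not tame, sampling is synchronous, and $1/3<b<1/2$. Then $\sup_n\|Q_n\|=\infty$ a.s.
\end{theorem}

\begin{remark}
Here is the intuition. In \eqref{eq-alg}, the floor charges $\eta_nf(Q_n)$ for each instantaneous transition. If $f(Q_n)<0$, the charge is a subsidy, which explains the rate $r^*\vee0$. Also, the actions of $\J$ at a state are tied at every AOE solution. Maximizing over their noisy estimates creates a spurious reward of order $(\alpha_n/\eta_n)^{1/2}$ per transition, which is of larger order than $\eta_n$ exactly when $b>1/3$.
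\end{remark}

A charge that dominates both effects repairs the algorithm.

\begin{theorem}\label{thm-4}
Let $b<1/2$ and $\kappa_n=(n\vee1)^{-c}$, where $0<c<b\wedge(\frac12-b)$. Then the conclusions of Thm.~\ref{thm-1} hold for every model satisfying Assum.~\ref{cond-model}.
\end{theorem}

For instance, $b=1/4$ and $c=1/5$ work for all such models, with arbitrary $A$ and $\bar\eta$.

One state is enough to show that the three exponents are sharp. A \emph{betting model} has a single state, an action $0$ with $\tau=R=1$, and some instantaneous actions, called bets, with nonpositive mean rewards. Thus $r^*=1$.

\begin{prop}\label{prp-sharp}
Let sampling be synchronous and $Q_0=0$.
\begin{itemize}
\item[\rm(i)] For each $b>1/2$, there is a betting model without free loops on which $\{Q_n\}$ is a.s.\ unbounded.
\item[\rm(ii)] Let $b=1/3$, and take two bets with standard normal rewards. If $\rho^\dagger:=(2\pi A\bar\eta^3)^{-1/2}>1$, then a.s.\ $Q_n$ converges and $f(Q_n)\to\rho^\dagger\ne r^*$.
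\item[\rm(iii)] For each $b\in(1/4,1/2)$, there is a betting model with one bet, of mean zero, in which a.s.\ the bet is greedy for $Q_n$ infinitely often.
\end{itemize}
\end{prop}

In (ii), the limiting rate can be any number above $r^*$, depending on the tuning constants. In (iii), the values converge correctly by Thm.~\ref{thm-2}(c), yet the policy that stops time is greedy infinitely often.

\section{Convergence Proofs}\label{sec-4}

\subsection{Proof of Theorems~\ref{thm-1}, \ref{thm-2}, and~\ref{thm-4}}

We treat the three theorems together. For Thm.~\ref{thm-2}, let $\rho=\varsigma=r^*\vee0$. For the other two, let $\rho=r^*$ and $\varsigma=1$. Take $v^0,v^1,\delta$ from Lem.~\ref{lem-struc}(iii). Fix $c\in(0,b\wedge(\frac12-b))$, equal to the toll exponent in Thm.~\ref{thm-4}, and put $\epsilon_n=n^{-c}$. Thus $0\le\kappa_n\le\epsilon_n$. We may assume $\gamma\le1$.

Unless expectations appear, we argue on a fixed sample path outside a null set and for all large $n$. Implied constants may depend on the path.

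\subsubsection{Reduction to an Iteration with a Fixed Rate}

Define
$$\ta_n(i)=\alpha_{\nu(n,i)}\1_{Y_n}(i),\qquad\theta_n(i)=T_n(i)\vee\eta_n,\qquad\lambda_n(i)=\ta_n(i)/\theta_n(i),\qquad g_n=\alpha_n/\eta_n .$$
We have $\sum_{k<n}(\ta_k(i)-\alpha_k)=A^{-1}\ln(\nu(n,i)/n)+O(1/n)$. Subtracting the limit of this sum defines $D_n(i)$, and
\begin{equation}\label{eq-clock}
\ta_n=\alpha_n+D_{n+1}-D_n,\qquad D_n=O(n^{-\gamma})=o(\eta_n).
\end{equation}
On $\I_0$ we have $\theta_n=\eta_n$. The holding times observed at a given pair are i.i.d., so $T_n-t=O(n^{-1/3})$ by the law of the iterated logarithm. Since $c<b\wedge\frac14$,
\begin{equation}\label{eq-steps}
\theta_n-t=o(\epsilon_n),\qquad\lambda_n=O(g_n),\qquad\lambda_n=O(\alpha_n)\ \text{on }\I_+,\qquad\textstyle\sum_n\lambda_n(i)=\infty .
\end{equation}
In particular, $\lambda_n\epsilon_n$ is summable on $\I_+$.

Let $v_n\in\R^\S$ be adapted and a.s.\ bounded. Its \emph{noise} is $\xi_{n+1}(i)=R^i_{n+1}+v_n(S^i_{n+1})-(r+Pv_n)(i)$, and its \emph{corrector} is $W_n=-\sum_{k\ge n}\lambda_k\xi_{k+1}$. By Lem.~\ref{lem-tail},
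\begin{equation}\label{eq-W}
W_{n+1}-W_n=\lambda_n\xi_{n+1},\qquad W_n=o(n^{-\beta})\ \text{ for all }\beta<\tfrac12-b .
\end{equation}
Hence $W_n=o(\epsilon_n)$. The noise of the constant sequence $v^0$, restricted to $\J$, is the sample $\xi^\circ_{n+1}$ of \eqref{eq-xi0}.

Define the random map
$$F_n(q)(i)=(1-\lambda_n(i))q(i)+\lambda_n(i)\big(R^i_{n+1}-\kappa_n-\rho\theta_n(i)+\hat q(S^i_{n+1})\big).$$
Then \eqref{eq-alg} reads
\begin{equation}\label{eq-QF}
Q_{n+1}=F_n(Q_n)+d_n\ta_n,\qquad d_n=\rho-f(Q_n).
\end{equation}
Once $\lambda_n\le1$, the map $F_n$ is monotone and commutes with adding a constant, so it is nonexpansive. The increment $F_n(q)-q$ is $2\|\lambda_n\|$-Lipschitz in $q$ and is unchanged when a constant is added to $q$. The theorems follow from three propositions.

\begin{prop}\label{prp-stab}
$\{Q_n\}$ is bounded. There are bounded vectors $U_n$ and scalars $z_n$ with
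$$Q_n=U_n+z_n+O(n^{-\gamma}),\qquad z_{n+1}=z_n+\alpha_nd_n,\qquad\|U_{n+1}-F_n(U_n)\|\le\sigma_n .$$
\end{prop}

\begin{prop}\label{prp-conv}
$U_n$ converges to a solution $u$ of \eqref{eq-aoe}. If $\varsigma>0$, the policy that randomizes uniformly over the greedy actions of $u$ is proper.
\end{prop}

\begin{prop}\label{prp-greedy}
Assume the setting of Thm.~\ref{thm-4}, or that of Thm.~\ref{thm-2} with $r^*>0$ and $b<1/4$. If $Q_n$ converges to a solution of \eqref{eq-aoe} and $f(Q_n)\to\rho$, then $r+P\hat Q_n-Q_n>0$ on $\I_0$ for all large $n$.
\end{prop}

\begin{proof}[Proof of Thms.~\ref{thm-1}, \ref{thm-2}, and~\ref{thm-4}]
By Props.~\ref{prp-stab} and~\ref{prp-conv}, $z_{n+1}=z_n-\alpha_n(f(u+z_n)-\rho+o(1))$. By Lem.~\ref{lem-rec}(iii), $z_n$ tends to the unique $\bar z$ with $f(u+\bar z)=\rho$. So $Q_n\to Q_\infty=u+\bar z$.

For large $n$, a policy greedy for $Q_n$ is greedy for $Q_\infty$. By Lem.~\ref{lem-struc}(ii), it is optimal if it is proper, and its stationary distributions $\mu$ satisfy $\mu\cdot(r-\rho t)=0$. A recurrent class in $\I_0$ would thus carry a free loop, which proves Thm.~\ref{thm-1}. If $\rho=0>r^*$, then $0=\mu\cdot r\le r^*\mu\cdot t$ forces $\mu\cdot t=0$, which proves Thm.~\ref{thm-2}(ii). The first claim of Thm.~\ref{thm-2}(i) follows from Prop.~\ref{prp-conv}. Finally, a loop $\mu$ supported on pairs greedy for $Q_n$ has $\mu\cdot(r+P\hat Q_n-Q_n)=\mu\cdot r\le0$. Proposition~\ref{prp-greedy} excludes this, which proves the remaining claims.
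\end{proof}

\subsubsection{Two Lemmas on Instantaneous Pairs}

The first lemma shows that a charge of order $\eta_n$ per transition is effective despite asynchrony.

\begin{lemma}\label{lem-drain}
Let $C\subset\I_0$ and $k>0$. Suppose $y_n\in\R^C$ satisfies, on $C$,
$$y_{n+1}\le(1-\lambda_n)y_n+\lambda_n(\max y_n)^+-k\ta_n+o(\alpha_n)+\sigma_n .$$
Then $\limsup_n\max y_n\le0$. If $\sigma_n\equiv0$, then $(\max y_n)^+=o(\eta_n)$.
\end{lemma}
\begin{proof}
Let $m_n=\max_C(y_n+kD_n)$. By \eqref{eq-clock} and $g_n\|D_n\|=o(\alpha_n)$, we get $m_{n+1}\le m_n^+-k\alpha_n/2+\sigma_n$. Apply Lem.~\ref{lem-rec}(ii).
\end{proof}

The second lemma constructs a reference trajectory on the free loops. It is the only place where conditions (a)--(c) of Thm.~\ref{thm-2} are used.

For case (c), and again in Sec.~\ref{sec-div}, we need a linear process. Let $\Pi^*$ be the Ces\`aro limit of the powers of $\Pi$, and put $\Pi^\perp=I-\Pi^*$ and $H_n=I+g_n(\Pi-I)$. On the range of $\Pi^\perp$, the eigenvalues of $\Pi-I$ have negative real parts. By Lyapunov's theorem, there are an inner-product norm $|\cdot|$ on that range and $k_0>0$ such that $|H_nz|\le(1-k_0g_n)|z|$ for large $n$. Define
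\begin{equation}\label{eq-Z}
Z_{n+1}=H_nZ_n+g_n\Pi^\perp\xi^\circ_{n+1},\qquad Z_1=0 .
\end{equation}
By Lem.~\ref{lem-rec}(iv), $\E|Z_n|^2=O(g_n)$.

\begin{lemma}\label{lem-ref}
There are $\omega_n\in\R^\J$ with $\omega_n=v^0+o(\epsilon_n)$ such that, for all $i\in\J$ and all $j\in\J$ with state $S^i_{n+1}$,
\begin{equation}\label{eq-ref}
(1-\lambda_n(i))\omega_n(i)+\lambda_n(i)\big(R^i_{n+1}-\kappa_n-\rho\eta_n+\omega_n(j)\big)\le\omega_{n+1}(i)-\varsigma\ta_n(i)+\sigma_n .
\end{equation}
In the setting of Thm.~\ref{thm-2}, the reverse inequality also holds, with $-\sigma_n$ in place of $\sigma_n$.
\end{lemma}
\begin{proof}
Write $\omega_n=v^0+w_n$. The left side of \eqref{eq-ref} equals $\omega_{n+1}(i)-\lambda_n(i)(\kappa_n+\rho\eta_n)+E_n(i,j)$, where
$$E_n(i,j)=w_n(i)-w_{n+1}(i)+\lambda_n(i)\big(\xi^\circ_{n+1}(i)+w_n(j)-w_n(i)\big).$$
Let $W_n$ be the corrector of $v^0$, restricted to $\J$. For Thm.~\ref{thm-4}, take $w_n=W_n$. Then $E_n=\lambda_n(i)o(\epsilon_n)$, and \eqref{eq-ref} follows from $\kappa_n=\epsilon_n$ and $\eta_n=o(\epsilon_n)$. For Thm.~\ref{thm-2}, we need $w_n=o(\epsilon_n)$ with $\max_{i,j}|E_n(i,j)|$ summable. In case (b), take $w_n=0$.

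In case (a), let $w_{n+1}=(1-g_n)w_n+\lambda_n\xi^\circ_{n+1}$ and $w_0=0$. Then $E_n=O(g_n\|w_n\|)$. Since
$$w_{n+1}-W_{n+1}=(1-g_n)(w_n-W_n)-g_nW_n,$$
Lem.~\ref{lem-rec}(iv) and \eqref{eq-W} give $w_n=o(\epsilon_n)$. For an integer $K$, define $w^K_n$ like $w_n$, with $\lambda_n\wedge Kg_n$ in place of $\lambda_n$. Then $\E\|w^K_n\|^2=O(g_n)$. As $b<1/3$, we have $\sum g_n^{3/2}<\infty$, so $\sum g_n\|w^K_n\|<\infty$ a.s. On each path, the truncation is eventually inactive for some $K$. From then on $w_n-w^K_n$ is multiplied by $1-g_n$ at each step, so $\sum g_n\|w_n\|<\infty$.

In case (c), $\lambda_n=g_n$ on $\J$. Comparing $Z_n$ with $\Pi^\perp W_n$ as above gives $Z_n=o(\epsilon_n)$. The vector $Z_n$ lies in the span of the columns $\Pi^k(\cdot,j)$ with $j$ noisy and $k\ge0$. By tameness, $Z_n$ therefore depends only on the state. So $\xi'_{n+1}(i)=Z_n(S^i_{n+1})-(\Pi Z_n)(i)$ is a martingale difference with second moment $O(g_n)$. Let $Z'_{n+1}=(1-g_n)Z'_n+g_n\xi'_{n+1}$ and $Z'_1=0$. Then $\E\|Z'_n\|^2=O(g_n^2)$, so $\sum g_n\|Z'_n\|$ and $\sum\|Z'_n\|^2/\epsilon_n^2$ are a.s.\ finite. Take $w_n=Z_n+\Pi^*W_n+Z'_n$. Since $\Pi^*W_n$ is constant on each class, substitution gives $E_n(i,j)=g_nZ'_n(j)$.
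\end{proof}

\subsubsection{Stability}

\begin{lemma}\label{lem-orbit}
Every sequence with $V_{n+1}=F_n(V_n)$ for all large $n$ is bounded.
\end{lemma}
\begin{proof}
It suffices to find bounded sequences with $F_n(\overline q_n)\le\overline q_{n+1}+\sigma_n$ and $F_n(\underline q_n)\ge\underline q_{n+1}-\sigma_n$. Indeed, $\max(V_n-\overline q_n)$ and $\max(\underline q_n-V_n)$ then increase by at most $\sigma_n$ per step.

\emph{Upper bound.} Let $v_n=(1-\epsilon_n)v^0+\epsilon_nv^1$, with corrector $W_n$. Put
$$\overline q_n=v_n-v^0+\omega_n\ \text{ on }\J,\qquad\overline q_n=v_n-\delta\epsilon_n+W_n\ \text{ off }\J .$$
Then $\overline q_n\le v_n+o(\epsilon_n)$. Off $\J$, by \eqref{eq-steps} and \eqref{eq-W},
$$F_n(\overline q_n)-\overline q_{n+1}\le\lambda_n\big(r-\rho t+Pv_n-v_n+\delta\epsilon_n+o(\epsilon_n)\big)+O(\epsilon_n-\epsilon_{n+1}).$$
The bracket is at most $-\delta\epsilon_n+o(\epsilon_n)<0$ on $\I_0\setminus\J$, and at most $O(\epsilon_n)$ on $\I_+$. So the right side is at most $\sigma_n$. Now let $i=(s,a)\in\J$. At the state $S^i_{n+1}$, the maximum of $\overline q_n$ is attained in $\J$, because of the term $-\delta\epsilon_n$. By Lem.~\ref{lem-struc}(iv), $v_n-v^0$ has the same value at $s$ and at $S^i_{n+1}$. The required inequality now follows from \eqref{eq-ref}.

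\emph{Lower bound.} We choose a policy $\pi$, a set $\G$ that it reaches from every pair, and a solution of $q^\pi=r-\rho t+P_\pi q^\pi$.
\begin{itemize}
\item If $\rho=r^*$, take the policy of Lem.~\ref{lem-struc}(i) and $\G=\I_+$. The equation is solvable because $r-\rho t$ has stationary mean zero.
\item If $\rho=0>r^*$, take $\G=\J$. Let $\pi$ be uniform over the actions in $\J$ where there are any, and uniform over $\A$ elsewhere. Set $q^\pi=v^0$ on $\J$, and solve for $q^\pi$ on the other pairs, which are transient.
\end{itemize}
Let $h$ be the expected number of steps to reach $\G$, so that $h-P_\pi h=1$ off $\G$. For $q_n=q^\pi-2\epsilon_nh$,
$$r-\rho t+P\hat q_n-q_n\ge2\epsilon_n(h-P_\pi h).$$
Let $W_n$ be the corrector of $\hat q_n$. Put $\underline q_n=q_n+W_n$, except that $\underline q_n=\omega_n$ on $\J$ in the second case. In both cases $\underline q_n=q_n+o(\epsilon_n)$. On the exceptional components, use the reverse of \eqref{eq-ref}, where $\varsigma=0$. On all others,
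$$F_n(\underline q_n)-\underline q_{n+1}\ge\lambda_n\big(2\epsilon_n(h-P_\pi h)-\kappa_n+o(\epsilon_n)\big)-O(\epsilon_n-\epsilon_{n+1}).$$
The bracket is positive off $\G$ and is $O(\epsilon_n)$ on $\I_+$, so the right side is at least $-\sigma_n$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prp-stab}]
Choose $N$ so that $\lambda_n\le1$, $L_f\alpha_n\le1$, and $L_f\|D_n\|\le\frac14$ for $n\ge N$. Define
$$z_n=\textstyle\sum_{N\le k<n}\alpha_kd_k,\qquad U_n=Q_n-z_n-d_nD_n .$$
By \eqref{eq-clock} and \eqref{eq-QF}, $U_{n+1}-U_n=F_n(Q_n)-Q_n+(d_n-d_{n+1})D_{n+1}$. Hence
$$\|U_{n+1}-F_n(U_n)\|\le2\|\lambda_n\|\,|d_n|\,\|D_n\|+L_f\|Q_{n+1}-Q_n\|\,\|D_{n+1}\| .$$
Since $F_n(q)-q$ ignores constants, $\|Q_{n+1}-Q_n\|=O(g_n)(1+\max_i|R^i_{n+1}|+\|U_n\|+|d_n|)$. As $\gamma>b$, the series $\sum g_nn^{-\gamma}(1+\max_i|R^i_{n+1}|)$ has finite expectation. Therefore
\begin{equation}\label{eq-pert}
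\|U_{n+1}-F_n(U_n)\|\le\sigma_n(1+\|U_n\|+|d_n|).
\end{equation}

Next we bound $d_n$. Let $e_n=\rho-f(z_n\1)$. Then $|d_n-e_n|\le L_f\|U_n\|+\frac14|d_n|$. By Assum.~\ref{cond-alg}(i), for some $\ell_n\in[0,L_f]$,
$$e_{n+1}=e_n-\ell_n\alpha_nd_n=(1-\ell_n\alpha_n)e_n+\ell_n\alpha_n(e_n-d_n).$$
So $|e_n|\le|e_N|+\max_{N\le k\le n}|e_k-d_k|$. Let $u_n^*$ and $d_n^*$ be the maxima of $\|U_k\|$ and $|d_k|$ over $N\le k\le n$. We obtain $d_n^*\le|e_N|+2L_fu_n^*+\frac12d_n^*$, that is, $d_n^*\le2|e_N|+4L_fu_n^*$.

Compare $U_n$ with the sequence of Lem.~\ref{lem-orbit} started at $V_N=U_N$. Nonexpansiveness and \eqref{eq-pert} give $u_n^*\le\sup_k\|V_k\|+\sum_{N\le k<n}\sigma_k(1+u_k^*)$. By Gronwall's inequality, $u_n^*$ is bounded. Then so are $d_n$ and $e_n$. By Assum.~\ref{cond-alg}(i), so are $z_n$ and $Q_n$. The last claim now follows from \eqref{eq-pert}.
\end{proof}

\subsubsection{Convergence to a Single Solution}

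\begin{proof}[Proof of Prop.~\ref{prp-conv}]
Let $W_n$ be the corrector of $\hat Q_n$, and put $x_n=U_n-W_n$. By Prop.~\ref{prp-stab}, \eqref{eq-steps}, and \eqref{eq-W},
\begin{equation}\label{eq-mean}
x_{n+1}=x_n+\lambda_n\big(r-\rho t+P\hat x_n-x_n+O(\epsilon_n)\big)+O(\sigma_n).
\end{equation}
Let $\overline u$ and $\underline u$ be the componentwise upper and lower limits of $U_n$. Let $\pi$ randomize uniformly over the greedy actions of $\overline u$. Lemma~\ref{lem-rec}(i) gives
$$\overline u\le r-\rho t+P_\pi\overline u,\qquad\underline u\ge r-\rho t+P_\pi\underline u .$$
Thus $0\le\overline u-\underline u\le P_\pi(\overline u-\underline u)$. It suffices to show that $\overline u=\underline u$ on each recurrent class $C$ of $\pi$. For then $\overline u=\underline u$ everywhere, and the two inequalities become \eqref{eq-aoe}.

Fix $C$. Integrating against its stationary distribution $\mu$ shows that $\mu\cdot(r-\rho t)=0$ and that both inequalities are equalities on $C$. So $\overline u-\underline u$ equals a constant $\delta_C\ge0$ on $C$. If $C\subset\I_0$, then $\mu$ is a free loop and $C\subset\J$. In that case $\overline u-v^0$ and $\underline u-v^0$ are constant on $C$, since $v^0=r+P_\pi v^0$ there.

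\emph{Step 1: if $\varsigma>0$, then $C\not\subset\I_0$.} Suppose otherwise, and write $\overline u=v^0+k$ on $C$. At the states of $C$, the pairs outside $C$ are not greedy. So they satisfy $\overline u\le v^0+k-2\Delta$ for some $\Delta>0$. Put $y_n=U_n-\omega_n-k+\Delta$ on $C$. For each state $s$ of $C$ and large $n$, some $j\in C$ with state $s$ satisfies
$$\hat U_n(s)\le\omega_n(j)+k-\Delta+(\max y_n)^+ .$$
By Prop.~\ref{prp-stab} and \eqref{eq-ref},
$$y_{n+1}\le(1-\lambda_n)y_n+\lambda_n(\max y_n)^+-\varsigma\ta_n+\sigma_n .$$
Lemma~\ref{lem-drain} now contradicts $\limsup y_n(i)=\Delta$. This step also proves the claim about properness.

\emph{Step 2: $\min_Cw_n\to0$, where $w_n=x_n-\underline u$.} The lower limit of this minimum is $0$, so we need only show that it converges. By \eqref{eq-mean}, for some $K$,
\begin{equation}\label{eq-lin}
w_{n+1}\ge w_n+\lambda_n(P_\pi w_n-w_n-K\epsilon_n)-\sigma_n\qquad\text{on }C .
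\end{equation}
Suppose $C$ meets $\I_+$. Let $h$ be the expected number of steps to reach $\I_+$ within $C$, and put $w'_n=w_n+K\epsilon_nh$. The bracket in \eqref{eq-lin} equals $P_\pi w'_n-w'_n$ on $\I_0$ and differs from it by $O(\epsilon_n)$ on $\I_+$. So $\min_Cw'_{n+1}\ge\min_Cw'_n-\sigma_n$.

Suppose instead that $C\subset\I_0$. Then $\varsigma=0$ by Step 1, and the reverse of \eqref{eq-ref} gives the same inequality for $w'_n=U_n-\omega_n$. In both cases $w'_n$ is bounded, so $\min_Cw'_n$ converges. As $w'_n-w_n$ tends to a constant on $C$, the claim follows.

\emph{Step 3: $\delta_C=0$.} Suppose $\delta_C>0$. Pick $j\in C$, timed if possible, and $n_k\to\infty$ with $w_{n_k}(j)\to\delta_C$. Let $\ell_k=n_k$ if $j$ is timed, and $\ell_k=\lfloor n_k^{1-b}\rfloor$ otherwise. For $0\le\beta<\beta'\le1$ and $i\in C$, consider the sum of $\lambda_n(i)$ over $n_k+\beta\ell_k\le n<n_k+\beta'\ell_k$. As $k\to\infty$, it stays bounded away from $0$, and it stays bounded when $i=j$. Both facts follow from \eqref{eq-clock}. If $j$ is timed, the sum of $\ta_n(i)$ tends to $A^{-1}\ln\frac{1+\beta'}{1+\beta}$. If not, the sum of $\lambda_n(i)$ tends to $(\beta'-\beta)/(A\bar\eta)$.

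Say that $i$ is \emph{raised from} $\beta\in[0,1)$ if
$$\liminf_{k\to\infty}\ \min\{w_n(i):n_k+\beta\ell_k\le n\le n_k+\ell_k\}>0 .$$
Since $w_n\ge-o(1)$, inequality \eqref{eq-lin} gives, for $i,i'\in C$,
$$w_{n+1}(i)\ge(1-\lambda_n(i))w_n(i)+\lambda_n(i)\big(P_\pi(i,i')w_n(i')-o(1)\big)-\sigma_n .$$
The upper bound on the stepsize sum for $j$ shows that $j$ is raised from $0$. The lower bounds show that if $i'$ is raised from $\beta$ and $P_\pi(i,i')>0$, then $i$ is raised from every $\beta'\in(\beta,1)$. By irreducibility, every pair of $C$ is raised from some $\beta<1$. So $\liminf_k\min_Cw_{n_k+\ell_k}>0$, contradicting Step 2.
\end{proof}

\subsubsection{Greedy Policies}

\begin{proof}[Proof of Prop.~\ref{prp-greedy}]
For $k>0$ and $x\in\R^\I$, consider the equations
$$\phi=x\ \text{ on }\I_+,\qquad\phi=r-k+P\hat\phi\ \text{ on }\I_0 .$$
They form Bellman's equation for the problem in which a timed pair $i$ terminates with reward $x(i)$. Termination is reachable from every state, and every loop has mean reward at most $-k$. By Thm.~\ref{thm-ssp} there is a unique solution $\Phi(k,x)$. Each of its components is a maximum of finitely many affine functions of $k$ and $x|_{\I_+}$. So $\Phi$ is Lipschitz in these variables, with some constant $L$.

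Let $k_n=\kappa_n+\rho\eta_n$, let $W_n$ be the corrector of $\hat Q_n$, and now put $x_n=Q_n-W_n$. In both settings, $k_n/\eta_n$ is eventually bounded below by a positive constant, and $W_n=o(k_n)$. Without the toll, the latter follows from \eqref{eq-W} because $b<\frac12-b$. The assumed convergence gives $x_{n+1}-x_n=o(\alpha_n)$ on $\I_+$, and
$$x_{n+1}=x_n+\lambda_n\big(r-k_n+P\hat x_n-x_n+o(k_n)\big)\qquad\text{on }\I_0 .$$
Fix $\delta'\in(0,1)$ and a sign. Put $\phi_n=\Phi((1\mp\delta')k_n,x_n)$ and $y_n=\pm(x_n-\phi_n)$. Then $y_n=0$ on $\I_+$ and $\phi_{n+1}-\phi_n=o(\alpha_n)$. Hence, on $\I_0$,
$$y_{n+1}\le(1-\lambda_n)y_n+\lambda_n\big((\textstyle\max_{\I_0}y_n)^+-\delta'k_n/2\big)+o(\alpha_n).$$
Lemma~\ref{lem-drain} gives $y_n\le o(k_n)$. Using both signs, $\|Q_n-\Phi(k_n,x_n)\|\le L\delta'k_n+o(k_n)$. Since $\delta'$ is arbitrary, $r+P\hat Q_n-Q_n=k_n(1+o(1))>0$ on $\I_0$.
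\end{proof}

\subsection{Proof of Theorem~\ref{thm-3}}\label{sec-div}

Suppose $\PP(\sup_n\|Q_n\|\le K)=p_0>0$ for some $K$. Let $\chi_n$ be the indicator of $\{\max_{m\le n}\|Q_m\|\le K\}$. Put $\Gamma_N=\sum_{n<N}g_n^{3/2}$, which grows like $N^{(3b-1)/2}$. In this proof, sums start at $n=1$ and implied constants are deterministic. We show that boundedness forces the action gaps on $\J$ to be smaller than the noise allows.

On $\J$, define $X_n=Q_n-v^0$ and the gaps $G_n=\hat Q_n-Q_n\ge0$. The sum $X_n+G_n$ depends only on the state, and \eqref{eq-alg} becomes
\begin{equation}\label{eq-X}
X_{n+1}=H_nX_n+g_n(\Pi G_n+\xi^\circ_{n+1}+\xi''_{n+1})-\alpha_nf(Q_n).
\end{equation}
Here $\xi''_{n+1}(i)=(X_n+G_n)(S^i_{n+1})-(\Pi(X_n+G_n))(i)$ is a martingale difference. As $\Pi^*X_n$ is constant on classes, $\|\xi''_{n+1}\|\le2\|\Pi^\perp X_n\|+2\|G_n\|$.

\emph{Step 1: the gaps are small.} Let $\mu$ be a stationary distribution of $\Pi$ with support $\J$. The sum $\sum_{n<N}\chi_n\,\mu\cdot(X_{n+1}-X_n)$ telescopes, so it is at most $2K+\sup_n\chi_n\|X_{n+1}-X_n\|$. This bound is integrable because $\sum g_n^2<\infty$. Taking expectations in \eqref{eq-X} gives
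\begin{equation}\label{eq-gap}
\sum_{n<N}g_n\E[\chi_n\|G_n\|]=O(\ln N).
\end{equation}

\emph{Step 2: $\Pi^\perp X_n$ is close to $Z_n$.} On $\{\chi_n=1\}$ we have $\Pi^\perp X_n=Z_n+L_n+M_n$, where $L_1=\chi_1\Pi^\perp X_1$, $M_1=0$, and
$$L_{n+1}=H_nL_n+g_n\chi_n\Pi^\perp\Pi G_n,\qquad M_{n+1}=H_nM_n+g_n\chi_n\Pi^\perp\xi''_{n+1}.$$
Summing $|L_{n+1}|\le(1-k_0g_n)|L_n|+O(g_n)\chi_n\|G_n\|$ and using \eqref{eq-gap}, we get $\sum_{n<N}g_n\E|L_n|=O(\ln N)$.

Let $m_n=\E|M_n|^2/g_n$ and $\Lambda_N=\sum_{n<N}g_n\E|M_n|$. We have $g_n/g_{n+1}=1+o(g_n)$, and $\chi_n\xi''_{n+1}$ is uniformly bounded. So, for large $n$,
$$m_{n+1}\le(1-k_0g_n/2)m_n+O(g_n)\,\E\big[\,|Z_n|+|L_n|+|M_n|+\chi_n\|G_n\|\,\big].$$
Summing gives $\sum_{n<N}\E|M_n|^2=\sum_{n<N}g_nm_n=O(\Gamma_N+\Lambda_N)$. By the Cauchy--Schwarz inequality and $\sum g_n^2<\infty$, we get $\Lambda_N^2=O(\Gamma_N+\Lambda_N)$. Hence $\Lambda_N=o(\Gamma_N)$.

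Now let $i,i',j$ violate Def.~\ref{def-tame}. The pairs $i$ and $i'$ share a state and a class, so $(\Pi^\perp X_n)(i)-(\Pi^\perp X_n)(i')=G_n(i')-G_n(i)$. The preceding bounds yield
\begin{equation}\label{eq-small}
\sum_{n<N}g_n\E\big[\chi_n|Z_n(i)-Z_n(i')|\big]=o(\Gamma_N).
\end{equation}

\emph{Step 3: $Z_n(i)-Z_n(i')$ is not small.} This difference is a linear combination of the independent variables $\xi^\circ_{m+1}(\cdot)$, $m<n$. Uniformly for $n-1/g_n\le m<n$, the coefficient of $\xi^\circ_{m+1}(j)$ is $g_n\big(\psi((n-m)g_n)+o(1)\big)$, where
$$\psi(x)=e^{-x}\sum_{k\ge0}\frac{x^k}{k!}\big(\Pi^k(i,j)-\Pi^k(i',j)\big).$$
Here we used that rows $i$ and $i'$ of $\Pi^*$ agree. The function $\psi$ is analytic and not identically zero. By Lindeberg's theorem, the sum of these terms, divided by $\sqrt{g_n}$, tends in law to a centered normal variable with variance $\operatorname{Var}(\xi^\circ(j))\int_0^1\psi^2>0$. The remaining terms are independent of this sum. Conditioning on them, we find $\delta'>0$ with
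$$\PP\big(|Z_n(i)-Z_n(i')|\le\delta'\sqrt{g_n}\big)\le p_0/2\qquad\text{for all large }n .$$
Thus $\E[\chi_n|Z_n(i)-Z_n(i')|]\ge\delta'p_0\sqrt{g_n}/2$, contradicting \eqref{eq-small}.\qed

\subsection{Proof of Proposition~\ref{prp-sharp}}

For $p>2$, let $\zeta_p$ be symmetric with $\PP(|\zeta_p|>x)=x^{-p}$ for $x\ge1$. Its variance is finite.

\smallskip\noindent\emph{Part (i).} Take one bet with reward $\zeta_p-1$, where $p>2$ and $p(1-b)<1$. If $\{Q_n\}$ is bounded, then \eqref{eq-alg} forces the sampled rewards of the bet to be $O(1+n^{1-b})$. By the second Borel--Cantelli lemma, this has probability zero.

\smallskip\noindent\emph{Part (ii).} Let $m_n=\frac12(Q_n(1)+Q_n(2))$, $\Delta_n=\frac12(Q_n(1)-Q_n(2))$, and $y_n=m_n-Q_n(0)$. There are independent $N(0,\frac12)$ variables $B_n,B'_n$ such that, for $n\ge1$,
\begin{align*}
\Delta_{n+1}&=(1-g_n)\Delta_n+g_nB_{n+1},\\
m_{n+1}&=m_n+g_n\big(B'_{n+1}+|\Delta_n|\vee(-y_n)\big)-\alpha_nf(Q_n),\\
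y_{n+1}&=y_n+g_n\big(B'_{n+1}+|\Delta_n|\vee(-y_n)\big)-\alpha_n\big(1+(y_n+|\Delta_n|)^+\big).
\end{align*}
The variable $\Delta_n$ is centered normal, and $\operatorname{Var}(\Delta_n)/g_n\to\frac14$ by Lem.~\ref{lem-rec}(i). So $\Delta_n\to0$ a.s., and $g_n\E|\Delta_n|\sim g_n^{3/2}/\sqrt{2\pi}=\rho^\dagger\alpha_n$.

We claim that $\sum g_n(|\Delta_n|-\E|\Delta_n|)$ converges a.s. For large $n$, define
$$\Psi_n(x)=\sum_{k\ge n}g_k\big(\E[\,|\Delta_k|\mid\Delta_n=x]-\E|\Delta_k|\big).$$
The $k$th term has Lipschitz constant at most $g_k\prod_{n\le l<k}(1-g_l)$, and it has mean zero at $x=\Delta_n$. These constants sum to $1$. So $\Psi_n$ is well defined and $1$-Lipschitz, and $|\Psi_n(\Delta_n)|\le|\Delta_n|+\E|\Delta_n|\to0$. Moreover,
$$g_n(|\Delta_n|-\E|\Delta_n|)=\Psi_n(\Delta_n)-\E[\Psi_{n+1}(\Delta_{n+1})\mid\F_n].$$
The right side is a telescoping term plus a martingale difference of variance at most $g_n^2$. This proves the claim.

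Consequently, $g_n(B'_{n+1}+|\Delta_n|)=\alpha_n(\rho^\dagger+o(1))+s_{n+1}-s_n$ for some $s_n\to0$. The sequence $y'_n=y_n-s_n$ satisfies
$$y'_{n+1}\ge y'_n+\alpha_n\big(\rho^\dagger-1-(y'_n)^++o(1)\big),$$
with equality when $y_n\ge0$. Lemma~\ref{lem-rec}(iii) gives $\liminf y_n\ge\rho^\dagger-1>0$. So equality holds eventually, and $y_n\to\rho^\dagger-1$. With $u=(1-\rho^\dagger,0,0)$, the sequence $m'_n=m_n-s_n$ then satisfies $m'_{n+1}=m'_n+\alpha_n(\rho^\dagger-f(u+m'_n)+o(1))$. Another use of Lem.~\ref{lem-rec}(iii) completes this part.

\smallskip\noindent\emph{Part (iii).} Let $\beta=(1-2b)\vee\frac{1-b}2$, so that $\beta<\frac12$. Take one bet with reward $\zeta_p$, where $2<p<1/\beta$. Put $y_n=Q_n(0)-Q_n(1)$. Whenever $n\ge1$ and $y_n>0$,
$$y_{n+1}=(1-g_n)y_n+g_n(\eta_n-R^1_{n+1}).$$
Fix $n_0\ge1$, and let $\tilde y_n$ follow this linear recursion from $\tilde y_{n_0}=y_{n_0}$. By Lem.~\ref{lem-rec}(iv), its mean is $O(\eta_n)$ and its variance is $O(g_n)$. So $u_n=1+|\tilde y_n|/g_n$ has mean $O(n^\beta)$. For large $n$, $\PP(\tilde y_{n+1}<0\mid\F_n)\ge\frac12u_n^{-p}$. By Jensen's inequality,
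$$\sum_{N\le n<2N}u_n^{-p}\ge N\Big(\frac1N\sum_{N\le n<2N}u_n\Big)^{-p},$$
and the right side tends to infinity in probability because $p\beta<1$. Hence $\sum u_n^{-p}=\infty$ a.s. By the conditional Borel--Cantelli lemma, a.s.\ $\tilde y_n<0$ for some $n$. Therefore $y_n\le0$ for some $n\ge n_0$. As $n_0$ is arbitrary, the bet is greedy infinitely often.\qed

\section{Discussion}\label{sec-5}

The holding-time floor lets RVI Q-learning handle instantaneous transitions, provided it vanishes slowly enough. Costly zero-time loops are harmless for $b<1/2$. Free loops can distort the learned rate, destabilize the iterates, or keep returning as greedy policies. We found the exact exponents for these effects and showed that a vanishing toll prevents all three.

Some questions remain open. We have not settled the endpoint $b=1/2$ for convergence or the endpoint $b=1/4$ for greedy policies. The exact criterion for $1/3<b<1/2$ is proved only for synchronous sampling, and under asynchrony it may depend on the update schedule. We have also not treated stepsizes other than $1/(An)$.

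\end{document}
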